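# On Stability of Off-Policy Expected Sarsa(λ): Which Features Are Safe?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which linear representations keep off-policy Expected Sarsa(λ) stable on every Markov decision process, for every target and behavior policy. The features may have finite or infinite dimension. For translation-invariant features whose correlations vanish at a distance, we find the exact threshold. With $\beta=\gamma(1-\lambda)/(1-\gamma\lambda)$, the expected update is always stable if $\beta\Lambda<1$ and can diverge if $\beta\Lambda>1$. Here $\Lambda$ is the worst-case gain of ridge regression with an *imaginary* penalty. We then prove two classification theorems that need no invariance. Among infinite sets of unit feature vectors, state aggregation, up to signs, is the only representation that is safe for all discount factors. A separable representation with uncountably many feature directions can diverge for every $\gamma>0$ and every $\lambda<1$. This includes continuous kernels that never extrapolate.

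## 1 Introduction

Expected Sarsa(λ) with linear function approximation is a basic method for off-policy evaluation (Sutton and Barto 2018). Yang et al. (2021) set out to explain its instability. They express stability through the spectrum of a key matrix, exhibit a divergent example, and turn to a gradient method.

That matrix depends on the unknown dynamics and on both policies. A designer chooses only the features and $\lambda$, and would like a guarantee in those terms. State aggregation has such a guarantee (Tsitsiklis and Van Roy 1996). The classical counterexamples use features that extrapolate, and for fitted value iteration extrapolation is the whole explanation (Gordon 1995). For temporal difference (TD) learning, three questions remain:

1. Which property of the features decides stability?
2. How large must $\lambda$ be for a given representation?
3. Is any representation other than aggregation always safe?

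**Our Main Works** Theorem 1 replaces the search over MDPs and policies by a condition on rays in the complex plane. It reveals a mechanism of divergence that uses oscillation and needs no extrapolation.

Theorem 2 measures this mechanism by one number $\Lambda$ and gives the exact critical $\lambda$ for translation-invariant local features. Theorem 3 estimates $\Lambda$. If such features generalize by an amount $\varepsilon<1$, the longest safe horizon is $2/\varepsilon^2$, up to an additive error of $3/2$.

Theorem 4 shows that a safe representation in a separable space has only countably many directions, however small the discount factor is. Theorem 5 is a converse to the convergence theorem for aggregation, with a version for large finite feature sets. Table 1 compares these results with earlier ones.

### Notations

Features lie in a real Hilbert space $\mathcal H$, and $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors. We write $\phi\psi^\top$ for the operator $\theta\mapsto\langle\psi,\theta\rangle\phi$. The letter $i$ is always the imaginary unit, and $\operatorname{conv}$ is the convex hull. An operator is *Hurwitz* if all its eigenvalues have negative real parts.

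## 2 Preliminary

**Off-Policy Evaluation** Consider a finite MDP with discount $\gamma\in(0,1)$, target policy $\pi$ and behavior policy $\mu$. Let $P^\pi$ be the transition matrix of $\pi$ on state-action pairs.

**Assumption 1.** Under $\mu$, the chain of state-action pairs is irreducible. Its stationary distribution is $\xi$, and $\Xi=\operatorname{diag}(\xi)$.

**Linear Function Approximation** A *representation* is a nonempty set $F\subset\mathcal H\setminus\{0\}$ of available feature vectors. A problem assigns a vector of $F$ to each state-action pair, and different pairs may share a vector. These vectors form the rows of $\Phi$.

**Off-Line Update** For $\lambda\in[0,1]$, the expected update of Expected Sarsa(λ) is

$$\theta_{t+1}=\theta_t+\alpha_t(A\theta_t+b),\qquad A=\Phi^\top\Xi(I-\gamma\lambda P^\pi)^{-1}(\gamma P^\pi-I)\Phi, \tag{1}$$

where $b$ is linear in the rewards (Yang et al. 2021). We regard $A$ as an operator on the span of the features in use.

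If $A$ is Hurwitz, (1) converges for small constant step-sizes. If $A$ has an eigenvalue with positive real part, then with zero rewards (1) diverges from almost every starting point, for any positive step-sizes with $\sum_t\alpha_t=\infty$.

**Definition 1 (Safety).** $F$ is *safe* at $(\gamma,\lambda)$ if no problem satisfying Assumption 1, with features in $F$, gives $A$ an eigenvalue with positive real part.

Define the *effective discount*

$$\beta=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}.$$

**Lemma 1.** *$F$ is safe at $(\gamma,\lambda)$ if and only if no operator*

$$\sum_{j=1}^n\xi_j\,\phi_j(\beta\psi_j-\phi_j)^\top,\qquad \xi_j>0,\quad\phi_j\in F,\quad\psi_j\in\operatorname{conv}F, \tag{2}$$

*has an eigenvalue with positive real part. Safety therefore depends only on $\beta$. It is preserved when $\beta$ decreases.*

The proof is in Appendix A.1. We say that $F$ is *$\beta$-safe*, and write $\beta^\star(F)$ for the supremum of the $\beta\in[0,1)$ with this property. Thus $\beta^\star=1$ means safety for all $\gamma$ and $\lambda$. At the other extreme, $\beta^\star=0$ means that only $\lambda=1$ is safe.

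## 3 A Geometric Stability Criterion

A complex parameter $\theta$ gives each feature $\phi$ the complex *value* $\langle\phi,\theta\rangle$. Let $\mathcal C(\theta)\subset\mathbb C$ be the convex hull of the values of all features in $F$.

**Theorem 1 (Ray Criterion).** *$F$ fails to be $\beta$-safe if and only if there are $z$ with $\operatorname{Re}z>0$ and a finite sum $\theta=\sum_jc_j\phi_j\ne0$, with $\phi_j\in F$ and $c_j\in\mathbb C\setminus\{0\}$, such that every ray*

$$\{\langle\phi_j,\theta\rangle+\tau zc_j:\ \tau>0\}$$

*meets $\beta\,\mathcal C(\theta)$.*

We use the criterion in a real form and an oscillatory form. A *diagram* is a finite list of points $q_k\in\mathbb C$, some of which carry a direction $u_k\neq0$. Its convex hull $D$ is required to have nonempty interior. The diagram is *$\beta$-strict* if each ray $\{q_k+\tau iu_k:\tau>0\}$ meets the interior of $\beta D$.

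A sum $\theta=\sum_jc_j\phi_j$ *realizes the diagram within $\eta$* if two conditions hold:

- Each $q_k$ is within $\eta$ of the value of some feature in $F$.
- Each $\phi_j$ with $c_j\ne0$ has its value within $\eta$ of some $q_k$, where either $q_k$ is interior to $\beta D$, or $c_j/|c_j|$ is within $\eta$ of $u_k/|u_k|$.

**Corollary 1.** *$F$ is not $\beta$-safe in each of the following cases.*

*(a) A real $\theta$ in the span of $\phi_1,\dots,\phi_n\in F$ satisfies $0<\langle\phi_j,\theta\rangle<\beta\langle\psi,\theta\rangle$ for all $j$ and some $\psi\in F$.*

*(b) A $\beta$-strict diagram is realized within a sufficiently small $\eta$, depending only on the diagram and $\beta$.*

Part (a) is divergence by extrapolation. It already limits compression in finite dimension.

**Proposition 1.** *If $F\subset\mathbb R^p$ meets more than $2p$ open half-lines from the origin, then $\beta^\star(F)\le1/\sqrt2$. Safety then requires $1-\lambda\le(1+\sqrt2)(1-\gamma)/\gamma$.*

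These statements are proved in Appendix A. The main results below need part (b).

## 4 Stability Threshold Analysis

### Exact Threshold

Given features $\phi_j\in F$, weights $\xi_j>0$ and targets $y_j\in\mathbb C$, for $1\le j\le n$, consider the equation

$$i\theta=\sum_{j=1}^n\xi_j\phi_j\big(y_j-\langle\phi_j,\theta\rangle\big). \tag{3}$$

This is weighted ridge regression with penalty $i$. It has a unique solution because $\sum_j\xi_j\phi_j\phi_j^\top$ is real and symmetric.

**Definition 2 (Gain).** $\Lambda(F)\in[1,\infty]$ is the supremum of $|\langle\phi,\theta\rangle|$ over all $\phi\in F$ and all solutions of (3) with $\max_j|y_j|\le1$.

**Definition 3.** $F$ is *local* if it contains a sequence that converges weakly to $0$ and has norms bounded away from $0$. It is *repetitive* if, for all $\phi_1,\dots,\phi_n\in F$, all $k$ and all $\eta>0$, there are $\phi_j^l\in F$, $1\le l\le k$, with

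$$\big|\langle\phi_j^l,\phi_{j'}^{l'}\rangle-\mathbf 1_{\{l=l'\}}\langle\phi_j,\phi_{j'}\rangle\big|\le\eta .$$

A feature map on $\mathbb R^d$ or $\mathbb Z^d$ is both local and repetitive if its kernel is invariant under integer translations and vanishes at large distances.

**Theorem 2 (Stability Threshold).** *Let $\Lambda=\Lambda(F)$, with $1/\infty=0$.*

*(I) If $\beta\Lambda<1$, then $A$ is Hurwitz for every problem with features in $F$. Hence $\beta^\star(F)\ge1/\Lambda$.*

*(II) If $F$ is repetitive, then*

$$\beta^\star(F)=1/\Lambda .$$

*(III) If $F$ is local, then*

$$\beta^\star(F)\le\inf_{k\ge5}\frac{\Lambda^{-1/k}}{\cos(2\pi/k)}.$$

*In particular, for local $F$, we have $\beta^\star=1$ if and only if $\Lambda=1$, and $\beta^\star=0$ if and only if $\Lambda=\infty$.*

**Remark 1.** The proof is in Appendix B.1. For repetitive features with $1<\Lambda<\infty$, the critical trace parameter is

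$$\lambda^\star=\frac{\gamma\Lambda-1}{\gamma(\Lambda-1)}.$$

Every problem is stable when $\lambda>\lambda^\star$, and some problem diverges when $\lambda<\lambda^\star$.

### A Further Analysis via Interpolation Weights

Suppose $F$ is linearly independent. Project a feature $\phi$ orthogonally onto the span of finitely many other features, and write the projection as $\sum_lb_l\phi_l$. Let $\varepsilon(F)$ be the supremum of $\sum_l|b_l|$ over all such choices.

This number measures generalization. Tabular features have $\varepsilon=0$. Minimum-norm interpolation is a sup-norm nonexpansion exactly when $\varepsilon\le1$.

**Theorem 3.** *For linearly independent $F$, we have $\Lambda\ge\sqrt{1+\varepsilon^2}$. If $\varepsilon<1$, then also $\Lambda\le1/\sqrt{1-\varepsilon^2}$. Consequently, if $F$ is repetitive and $0<\varepsilon<1$, then*

$$\sqrt{1-\varepsilon^2}\le\beta^\star\le\frac1{\sqrt{1+\varepsilon^2}},\qquad \frac2{\varepsilon^2}-1\le\frac1{1-\beta^\star}\le\frac2{\varepsilon^2}+\frac32 .$$

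**Remark 2.** The proof is in Appendix B.2. The condition $\beta^2+\varepsilon^2<1$ thus guarantees stability for any linearly independent features, under every behavior policy satisfying Assumption 1.

The next proposition shows that (II) needs repetition, and that (III) has the right order as $\Lambda\to1$. It is proved in Appendix B.3.

**Proposition 2.** *Let $F$ be an infinite set of unit vectors that are pairwise orthogonal, except for one pair with inner product $\rho$. As $\rho\to0$, we have $\Lambda-1=\Theta(\rho^2)$ and $1-\beta^\star=\Theta(\rho^4)$.*

## 5 Classification of Safe Features

The results of this section assume neither locality nor repetition.

**Theorem 4 (Countability).** *Let $\mathcal H$ be separable. If $F$ meets uncountably many lines through the origin, then $\beta^\star(F)=0$. That is, for every $\gamma>0$ and $\lambda<1$, update (1) diverges on some finite MDP with features in $F$.*

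**Remark 3.** The theorem applies to every continuous, nowhere vanishing feature map on a connected subset of $\mathbb R^d$ that takes two nonparallel values. Indeed, the angle to the line through one of these values then ranges over an interval. In particular, it applies to every nonconstant continuous kernel with unit diagonal on such a set.

Call a set of unit vectors a *signed aggregation* if any two of its elements are equal, opposite or orthogonal.

**Theorem 5 (Rigidity).** *For every $\delta>0$ there are $N$ and $\beta<1$ with the following property. In any $\beta$-safe set of at least $N$ unit vectors, every inner product is within $\delta$ of $\{-1,0,1\}$.*

*Consequently, an infinite set of unit vectors has $\beta^\star=1$ if and only if it is a signed aggregation.*

**Remark 4.** Both theorems are proved in Appendix C. For fixed $\lambda<1$, we have $\beta\to1$ as $\gamma\to1$. So a fixed trace parameter makes no other infinite set of unit features safe for all $\gamma$.

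A size condition is necessary. For two independent unit vectors, $A$ has negative trace and positive determinant, so it is always Hurwitz.

| Work | Setting | Conclusion |
|---|---|---|
| Tsitsiklis and Van Roy (1996) | Aggregation | Sufficient for convergence |
| Gordon (1995) | Fitted value iteration | Nonexpansions are safe |
| Achiam et al. (2019) | Given sampling distribution | Diagonal dominance is sufficient |
| Yang et al. (2021) | Given MDP and policies | Spectral criterion |
| Theorem 2 | All problems, repetitive features | Exact threshold $1/\Lambda$ |
| Theorem 4 | All problems, continuous features | No $\lambda<1$ is safe |
| Theorem 5 | All problems, infinitely many unit features | Signed aggregation is necessary |

*Table 1: Stability results for bootstrapping with function approximation.*

## 6 Related Works

Baird (1995), Tsitsiklis and Van Roy (1996), and Merke and Schoknecht (2002) show divergence for particular approximators. Gordon (1995) proves that sup-norm nonexpansions are safe for fitted value iteration and gives a converse. Corollary 1(a) is the TD form of this familiar extrapolation argument. Theorems 3 and 4 show that nonexpansive interpolation does not protect TD learning.

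Achiam et al. (2019) give a diagonal dominance condition on the kernel and argue that stronger generalization makes divergence more likely. Their condition holds for all sampling distributions only if the kernel is diagonal. Theorem 3 gives a distribution-free condition with a matching converse. Ghosh and Bellemare (2020) construct stable features from the transition matrix, and Che et al. (2024) stabilize overparameterized TD with a target network. We keep the update unchanged and fix the representation before the MDP.

Several of our tools are borrowed. Theorem 2(I) is a small-gain argument. Part (II) resembles the converse of Dahleh and Ohta (1988), which uses time-varying perturbations. Here the MDP is fixed, and copies of the features supply the phases. The cosine factor in (III) is the one behind the secant criterion for cyclic feedback (see Arcak and Sontag 2006). The dichotomy between equilateral and lacunary sets in Appendix C.3 is known in metric Ramsey theory (Bartal et al. 2005).

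## 7 Examples

**Example 1 (Two-State MDP).** Yang et al. (2021) use the features $(1,0),(2,0),(0,1),(0,2)$. In (3), each coordinate of $\theta$ has modulus at most $1$, so $\Lambda\le2$. Corollary 1(a) gives $\beta^\star\le1/2$. Hence $\beta^\star=1/2$.

**Example 2 (Laplace Kernel).** Take the kernel $e^{-|x-x'|}$ on $\mathbb R$. By the Markov property of the Ornstein–Uhlenbeck process, interpolation uses only the nearest point on each side. If their correlations with the query point are $u$ and $v$, the weights are nonnegative and sum to $(u+v)/(1+uv)\le1$. So interpolation never extrapolates. Nevertheless, $\beta^\star=0$ by Theorem 4.

On the lattice $\mathbb Z$, the kernel $\rho^{|j-l|}$ with $0<\rho<1$ is repetitive and has $\varepsilon=2\rho/(1+\rho^2)$. For $\rho=0.1$ and $\lambda=0$, Theorem 3 shows that every problem is stable at $\gamma=0.980$ and that some problem diverges at $\gamma=0.981$.

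**Example 3 (Tile Coding).** Take finitely many unit grids on $\mathbb R^d$, not all identical. This representation is repetitive. Move along a segment of length $n$ in a coordinate where the offsets differ, and group together the tilings with equal offsets in that coordinate.

Crossing a boundary changes the active tiles of one group only. The features on the segment therefore span all zero-sum weights on the visited tiles of any one group, taken equal across that group's tilings.

Put a zero-sum linear ramp on one group and the opposite ramp on another. The resulting values are $O(1)$ on the segment. End the segment just before a boundary of the first group. Just beyond that boundary, the value has order $n$. Letting the weights in (3) tend to infinity gives $\Lambda=\infty$. Hence every $\lambda<1$ is unsafe on a sufficiently large grid.

## 8 Conclusion

For repetitive representations, the gain of ridge regression with an imaginary penalty determines the exact stability threshold of off-policy Expected Sarsa(λ). Continuous representations are unsafe under any amount of bootstrapping. Large normalized representations that are safe for all discount factors are close to signed aggregations.

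These are worst-case statements about the expected update, and the divergent problems may have very uneven behavior distributions. We do not know whether $\beta^\star>0$ forces $\Lambda<\infty$ for sets of unit vectors that are not local.

## Appendix A: The Ray Criterion

### A.1: Proof of Lemma 1

We have

$$(I-\gamma\lambda P^\pi)^{-1}(\gamma P^\pi-I)=\beta Q-I,\qquad Q=(1-\gamma\lambda)P^\pi(I-\gamma\lambda P^\pi)^{-1}.$$

The matrix $Q$ is stochastic, so every $A$ has the form (2).

Conversely, take an operator (2), scaled so that $\sum_j\xi_j=1$. Write $\psi_j=\sum_{s=1}^mp_{js}\chi_s$, where $\chi_s\in F$ and each $p_j$ is a probability vector. Build an MDP with states $1,\dots,m$ and actions $0,\dots,n$:

- In state $s$, action $0$ has feature $\chi_s$ and stays in $s$.
- Action $j\ge1$ has feature $\phi_j$ and leads to state $s$ with probability $(1-\eta)p_{js}+\eta/m$.

The target policy always takes action $0$. The behavior policy takes action $0$ with probability $\eta$ and action $j$ with probability $(1-\eta)\xi_j$.

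Assumption 1 holds. Also $(P^\pi)^2=P^\pi$, so $Q=P^\pi$. As $\eta\to0$, the matrix $A$ tends to (2) on a fixed finite-dimensional space. An eigenvalue with positive real part therefore persists for small $\eta$.

Finally, for $\beta'<\beta$,

$$\beta'\psi-\phi=\frac{1-\beta'}{1-\beta}\Big(\beta\big(s\phi+(1-s)\psi\big)-\phi\Big),\qquad s=\frac{\beta-\beta'}{\beta(1-\beta')}\in[0,1].$$

So every operator (2) for $\beta'$ is also one for $\beta$. ∎

### A.2: Proof of Theorem 1 and Corollary 1

Suppose the rays meet $\beta\mathcal C(\theta)$. Then $\langle\phi_j,\theta\rangle+\tau_jzc_j=\beta\langle\psi_j,\theta\rangle$ for some $\tau_j>0$ and $\psi_j\in\operatorname{conv}F$. With $\xi_j=1/\tau_j$, operator (2) maps $\theta$ to $z\theta$.

Conversely, suppose (2) maps $\theta\neq0$ to $z\theta$ with $\operatorname{Re}z>0$. Put $c_j=\xi_j\langle\beta\psi_j-\phi_j,\theta\rangle/z$ and discard the zero terms. This proves Theorem 1.

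For Corollary 1(a), use real coefficients and $z=1$. Each value $q_j=\langle\phi_j,\theta\rangle$ lies strictly between $\beta q_j$ and $\beta\langle\psi,\theta\rangle$. So its ray meets the interval $\beta\mathcal C(\theta)$.

For (b), every compact subset of the interior of $\beta D$ lies in $\beta\mathcal C(\theta)$ once $\eta$ is small. Meeting an open set is preserved under small changes of the starting point and direction of a ray. A ray that starts in an open set meets it in any direction. So Theorem 1 applies with $z=i+\eta$. ∎

### A.3: Proof of Proposition 1

Let $F$ be $\beta$-safe, and let $\phi=\sum_jb_j\phi_j\in F$ with the $\phi_j\in F$ independent. Choose $\theta$ in their span with value $1$ at $\phi_j$ when $b_j>0$, and an arbitrarily small positive value otherwise. Corollary 1(a) gives

$$\sum_{j:\,b_j>0}b_j\le1/\beta. \tag{4}$$

Keep one vector of $F$ on each half-line. Suppose these vectors have a minimal dependence $\sum_{j\in J}a_j\phi_j=\sum_{l\in J'}a_l\phi_l$, with positive coefficients and disjoint nonempty sets $J,J'$. One side, say $J$, has at least two elements. For $l\in J'$ and $j\in J$, inequality (4) gives $\sum_{j'\in J}a_{j'}\le a_l/\beta$ and $a_l\le a_j/\beta$. Hence $2\beta^2\le1$.

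So if $\beta>1/\sqrt2$, every vector outside any basis chosen from this set has nonpositive coordinates in that basis. Two such vectors $u,v$ cannot both have a nonzero coordinate on the same basis vector. If they did, exchanging that basis vector for $u$ would give $v$ a positive coordinate. There are therefore at most $p$ vectors outside the basis. ∎

## Appendix B: The Threshold

### B.1: Proof of Theorem 2

**(I)** Let $\phi_j$ be the features in use. The operator $M=\sum_j\xi_j\phi_j\phi_j^\top$ is positive definite on their span. For fixed $y$ and $l$, the function

$$z\mapsto\Big\langle\phi_l,(z+M)^{-1}\sum_j\xi_j\phi_jy_j\Big\rangle$$

is analytic on the closed right half-plane and vanishes at infinity.

At $z=i\omega\ne0$, its modulus is at most $\Lambda\max_j|y_j|$. To see this, divide the weights by $|\omega|$, and conjugate if $\omega<0$. By continuity and the maximum principle, the bound holds on the whole half-plane.

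Suppose $A\theta=z\theta$ with $\operatorname{Re}z\ge0$, and let $m=\max_l|\langle\phi_l,\theta\rangle|$. Then $(z+M)\theta=\sum_j\xi_j\phi_jy_j$ with $|y_j|\le\beta m$. Thus $m\le\beta\Lambda m$, which forces $m=0$ and $\theta=0$.

For the other two parts, fix $0<G<\Lambda$. Rescaling and rotating the targets gives a solution $\theta^0$ of (3), with $|y_j|\le1$, whose value at some feature $\phi_0$ is exactly $G$. Write

$$\theta^0=\sum_jc_j\phi_j,\qquad ic_j=\xi_j\big(y_j-\langle\phi_j,\theta^0\rangle\big).$$

If $c_j\ne0$, the ray from $\langle\phi_j,\theta^0\rangle$ along $ic_j$ passes through $y_j$.

**(II)** Suppose first that $F$ contains $k\ge3$ exactly orthogonal isometric copies of $\phi_0,\dots,\phi_n$. Give the features in copy $l$ the coefficients $e^{2\pi il/k}c_j$. Their values and rays are rotated by the same factor, so all rays meet the closed unit disc.

The values at the copies of $\phi_0$ form a regular $k$-gon with inradius $G\cos(\pi/k)$. The diagram of values and coefficients is therefore $\beta$-strict if $\beta G\cos(\pi/k)>1$.

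Approximate copies, with the same coefficients, realize this diagram within any $\eta$. Apply Corollary 1(b), and let $k\to\infty$ and $G\to\Lambda$.

**(III)** Let $k\ge5$, $\alpha=2\pi/k$ and $0<b<\beta$. Put

$$s_l=G(b\cos\alpha)^le^{-il\alpha},\qquad 0\le l<k .$$

Suppose first that $\psi_1,\dots,\psi_{k-1}\in F$ are orthogonal to each other and to $\phi_0,\dots,\phi_n$. Set

$$\theta=\theta^0+\sum_{l=1}^{k-1}s_l\,\psi_l/\|\psi_l\|^2 .$$

The old values are unchanged, and the value at $\psi_l$ is $s_l$. The hull of $s_0,\dots,s_{k-1}$ contains the disc about $0$ of radius $G(b\cos\alpha)^{k-1}\cos\alpha$.

The ray at $s_l$ passes through $s_l(1+i\tan\alpha)=bs_{l-1}$. This point is interior to $\beta$ times the hull, because $b<\beta$. The old rays meet the unit disc. So the diagram is $\beta$-strict if $G(b\cos\alpha)^k>1$.

Locality supplies vectors that are as close to orthogonal as we wish, with norms bounded below. Apply Corollary 1(b), and let $b\to\beta$ and $G\to\Lambda$. This proves the bound.

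Finally, $\log\cos(2\pi/k)=O(k^{-2})$. If $\Lambda>1$, the bound is therefore below $1$ for large $k$. Together with (I), this gives the two equivalences. ∎

### B.2: Proof of Theorem 3

In (3) we may merge repeated features by adding their weights and taking the weighted average of their targets. Write $q_j=\langle\phi_j,\theta\rangle$ and $\theta=\sum_jc_j\phi_j$, so that $ic_j=\xi_j(y_j-q_j)$.

Let $\sum_{l\ne j}b_{jl}\phi_l$ be the projection of $\phi_j$ on the other features in the list, and let $\sigma_j>0$ be the norm of the residual. Pairing the residual with $\theta$ gives $q_j-\sum_lb_{jl}q_l=\sigma_j^2c_j$. With $a_j=1/(\xi_j\sigma_j^2)$, this becomes

$$(1+ia_j)q_j=y_j+ia_j\sum_{l\ne j}b_{jl}q_l. \tag{5}$$

Let $\varepsilon<1$, and choose $j$ with $|q_j|$ maximal. Then

$$|q_j|\Big(\sqrt{1+a_j^2}-a_j\varepsilon\Big)\le1 .$$

By Cauchy–Schwarz, the bracket is at least $\sqrt{1-\varepsilon^2}$. A feature outside the list has a value of modulus at most $\varepsilon|q_j|$. This proves the upper bound.

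For the lower bound, fix $j$ with $B=\sum_l|b_{jl}|>0$. Take $a_j=B$ and $y_j=1$, and take $y_l=-i\operatorname{sgn}b_{jl}$ for $l\ne j$. Let $a_l\to0$ for $l\neq j$. System (5) tends to a nonsingular system whose solution has $q_l=y_l$ and

$$|q_j|=\frac{1+B^2}{\sqrt{1+B^2}}=\sqrt{1+B^2}.$$

Taking the supremum over $B$ gives the lower bound.

The remaining claims follow from Theorem 2(II), using $\sqrt{1-\varepsilon^2}\ge1-\varepsilon^2$ and $\sqrt{1+\varepsilon^2}\le1+\varepsilon^2/2$. ∎

### B.3: Proof of Proposition 2

Here $\varepsilon=|\rho|$, so Theorem 3 gives $\Lambda-1=\Theta(\rho^2)$. Theorem 2(III), with $k$ a large multiple of $\rho^{-2}$, gives $1-\beta^\star=\Omega(\rho^4)$.

For the converse, merge equal features, so that $A=-\Phi^\top L\Phi$ with $L=\Xi(I-\beta Q)$ and $Q$ stochastic. Let $\omega>0$, and let $v$ be row $k$ of $(i\omega+L)^{-1}$. Taking absolute values in $v(i\omega+\Xi)=e_k+\beta v\Xi Q$ and summing gives

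$$1\ge\sum_j|v_j|\Big(\sqrt{\omega^2+\xi_j^2}-\beta\xi_j\Big)\ge\omega\sqrt{1-\beta^2}\,\|v\|_1. \tag{6}$$

Write $v=x+iy$ with real rows $x,y$, and put $W=x^\top y-y^\top x$. Since $xL=e_k+\omega y$ and $yL=-\omega x$,

$$WL=-\omega(x^\top x+y^\top y)-y^\top e_k .$$

Diagonal dominance gives $uL\sigma\ge0$ whenever $\|\sigma\|_\infty\le1$ and $\sigma_l=\operatorname{sgn}u_l$ on the support of the real row $u$. Apply this to each row of $W$, using the corresponding row of $S=I+\operatorname{sgn}W$, where the sign is entrywise. This is allowed because $W$ has zero diagonal. Since $\operatorname{sgn}W$ is antisymmetric,

$$0\le\sum_{j,l}S_{jl}(WL)_{jl}\le-\omega\|v\|_2^2+\|v\|_1 .$$

With (6), this yields $|\omega v_j|\le(1-\beta^2)^{-1/4}$. By the maximum principle, the entries of $T(z)=L(z+L)^{-1}=I-z(z+L)^{-1}$ have modulus at most $2(1-\beta^2)^{-1/4}$ on $\operatorname{Re}z\ge0$.

Write $\Phi\Phi^\top=I+E$. An eigenvalue $z$ of $A$ with $\operatorname{Re}z>0$ satisfies $\det(I+ET(z))=0$. The matrix $E$ is supported on one $2\times2$ block, so this requires $4|\rho|(1-\beta^2)^{-1/4}\ge1$. Thus $F$ is $\beta$-safe whenever $1-\beta^2>256\rho^4$. ∎

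## Appendix C: The Classification

### C.1: Some Preliminaries

Call a set *narrow* if it lies within distance $1/10$ of a unit vector. All its inner products then lie in $[3/4,5/4]$.

Fix a feature $w$. For $\phi$ not parallel to $w$, let $d(\phi)$ be the component of $\phi$ orthogonal to $w$, and put

$$\phi^\sharp=d(\phi)/\|d(\phi)\|^2 .$$

Then $\langle\psi,\phi^\sharp\rangle$ is the coefficient of $\phi$ in the projection of $\psi$ on the span of $w$ and $\phi$.

For $0<\eta<1$, call a list $(w,\phi_1,\dots,\phi_n)$ *$\eta$-lacunary* if $0<\|d(\phi_j)\|\le\eta\|d(\phi_{j+1})\|$ for all $j<n$. Call it an *$(n,\eta,t)$-chain* if, in addition, $|\langle\phi_l,\phi_j^\sharp\rangle-t|\le\eta$ for all $j<l$.

For $j>l$, Cauchy–Schwarz gives $|\langle\phi_l,\phi_j^\sharp\rangle|\le\eta$. So in a chain, the vector $\theta=\sum_js_j\phi_j^\sharp$ satisfies

$$\langle w,\theta\rangle=0,\qquad\Big|\langle\phi_l,\theta\rangle-s_l-t\sum_{j<l}s_j\Big|\le\eta\|s\|_1. \tag{7}$$

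When each $\phi_j^\sharp$ is expanded in $w$ and $\phi_j$, the coefficient of $\phi_l$ in $\theta$ is a positive multiple of $s_l$.

**Lemma 2.** *Fix $\beta\in(0,1)$.*

*(a) Let $F$ be narrow and $\beta$-safe, and let $J\subset F$ be finite. If a real $\theta\in\operatorname{span}J$ has values in $[-1,1]$ on $J$, then its values on $F$ lie in $[-4/\beta,4/\beta]$.*

*(b) For each $t\ne0$ there are $n,\eta$ such that no $\beta$-safe set contains an $(n,\eta,t)$-chain.*

*(c) For all $n,\eta$ there are $n',\eta'$ such that every $\eta'$-lacunary list $(w,\phi_1,\dots,\phi_{n'})$ in a narrow $\beta$-safe set contains an $(n,\eta,0)$-chain with the same $w$.*

*Proof.* (a) Take $w\in J$. The vectors $\pm\theta+2w$ have values in $[1/2,7/2]$ on $J$. By Corollary 1(a), their values on $F$ are at most $7/(2\beta)$. The values of $2w$ are positive, so the claim follows.

(b) We draw a logarithmic spiral. For a large integer $m$, let

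$$\delta=\beta/10,\qquad\sigma=\operatorname{sgn}t,\qquad h=2\pi/m,\qquad g=e^{h(\delta+i\sigma)}.$$

Put $s_1=g^2/(g-1)$ and $s_l=g^l$ for $2\le l\le n$. The ideal values in (7) are $q_1=s_1$ and

$$q_l=\kappa s_l\quad(l\ge2),\qquad\text{where }\kappa=1+\frac t{g-1}.$$

As $m\to\infty$, we have $h\kappa\to|t|(\sigma\delta-i)/(1+\delta^2)$. Fix $m$ so large that

$$\operatorname{Im}\kappa<0,\qquad|\operatorname{Re}\kappa|\le\delta|\kappa|,\qquad e^{-2\pi\delta}\cos(\pi/m)>1/2 .$$

For $l\ge2$, the ray $q_l+\tau is_l=s_l(\kappa+i\tau)$ passes within $\delta|q_l|\le\delta|q_n|$ of the origin.

For $n>m$, the last $m$ values have equally spaced arguments and moduli at least $e^{-2\pi\delta}|q_n|$. So $\beta$ times their hull contains the disc of radius $\beta|q_n|/2$ about $0$. All the rays just described meet the interior of this disc.

Since $|q_n|\to\infty$, the values $0$ and $q_1$ also lie in that interior for large $n$. The diagram is then $\beta$-strict, and (7) realizes it for small $\eta$. Corollary 1(b) finishes the proof.

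(c) Suppose not, and take counterexamples with $n'\to\infty$ and $\eta'\to0$. By (a), all numbers $\langle\phi_l,\phi_j^\sharp\rangle$ lie in $[-4/\beta,4/\beta]$.

Divide this interval into pieces of length at most $1/m$, and color each pair $j<l$ by the piece containing its number. By Ramsey's theorem, for every $m\ge2$ some counterexample contains an $(m,1/m,t_m)$-chain.

Let $t$ be a limit point of the $t_m$. The counterexamples then contain chains with parameter $t$ of every length and accuracy. By (b), $t=0$, which contradicts their choice. ∎

### C.2: Proof of Theorem 4

Suppose $F$ is $\beta$-safe for some $\beta>0$. Safety passes to subsets and is unaffected by a common rescaling. By separability, we may therefore assume that $F$ is uncountable and narrow, with no two elements parallel.

Fix $\psi\in F$. For distinct $w,\phi\in F$, let $a(w,\phi)$ be the coefficient of $\phi$ in the projection of $\psi$ on the span of $w$ and $\phi$. We claim that, for each $w\in F$,

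$$a(w,\phi)\to0\quad\text{as }\phi\to w\text{ in }F\setminus\{w\}. \tag{8}$$

Otherwise there is a sequence $\phi\to w$ along which $a(w,\phi)$ has constant sign and modulus at least some $a_0>0$. Along this sequence $0<\|d(\phi)\|\to0$, so it contains lacunary lists of every length and ratio. By Lemma 2(c), it contains an $(n,1/n,0)$-chain for every $n\ge2$.

By (7), the vector $\theta=\frac12\sum_j\phi_j^\sharp$ has values in $[0,1]$ on this chain. But $|\langle\psi,\theta\rangle|\ge na_0/2$, which contradicts Lemma 2(a) for large $n$. This proves (8).

Hence $F$ is the union over $m$ of the sets

$$F_m=\{w\in F:\ |a(w,\phi)|<1/4\text{ for all }\phi\in F\text{ with }0<\|\phi-w\|<1/m\}.$$

Some $F_m$ is uncountable. By separability, it contains distinct $w,\phi$ at distance less than $1/m$. The projection of $\psi$ on their span is $a(\phi,w)w+a(w,\phi)\phi$. Pairing it with $w$ gives

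$$\tfrac34\le\langle\psi,w\rangle\le2\cdot\tfrac14\cdot\tfrac54=\tfrac58,$$

a contradiction. ∎

### C.3: Proof of Theorem 5

**A fixed diagram.** For a small $e\ge0$, take

$$q_0=24,\qquad q_1=e(12+2i),\qquad q_2=20+8i,\qquad q_3=25+4i .$$

Put $s_j=q_j-24$ for $j=1,2,3$. Assign the directions $u_0=-s_1$, $u_2=s_2$ and $u_3=s_3$.

At $e=0$, the three rays pass through $24+i$, $12+4i$ and $17+6i$, respectively. These points and $12+2i$ are interior to the hull. The diagram therefore remains $\beta_0$-strict for some $\beta_0<1$ and some small $e\in(0,\beta_0)$, which we now fix.

The point $q_1/\beta_0$ lies strictly between $q_1$ and the interior point $12+2i$. So $q_1$ is interior to $\beta_0$ times the hull, and needs no direction.

**Extraction.** Suppose the first assertion of the theorem fails for some $\delta$. Then there are $\beta_\nu$-safe sets $F_\nu$ of unit vectors, with $|F_\nu|\to\infty$ and $\beta_0\le\beta_\nu\to1$, each containing a pair whose inner product has modulus in $[\delta,1-\delta]$. Pass to a subsequence along which these inner products converge to $\rho$.

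By Ramsey's theorem and compactness, there is a number $r$ with the following property. For all $n$ and $\eta$, infinitely many $F_\nu$ contain $n$ distinct vectors whose pairwise inner products are within $\eta$ of $r$. Gram matrices are positive semidefinite, so $r\in[0,1]$.

**Case $r=0$.** Take $\eta\le1/n$. The Gram matrix of the $n$ vectors $\psi_j$ then has norm at most $2$, so $\sum_j\langle\psi_j,\phi\rangle^2\le2$ for every unit vector $\phi$. For large $n$, most of them are therefore nearly orthogonal to the distinguished pair.

By Theorem 3, a pair with inner product $\rho$ has gain at least $\sqrt{1+\rho^2}>1$. The proof of Theorem 2(III) turns this pair and finitely many orthogonal unit vectors into a $\beta$-strict diagram with $\beta<1$. Infinitely many $F_\nu$ realize that diagram as accurately as we wish. This contradicts $\beta_\nu\to1$.

**Case $0<r<1$.** We prove a slightly stronger fact, for use in the last case. Suppose that $m^2+m+2$ unit features satisfy

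$$|1-\langle\phi_j,\phi_l\rangle-a|\le a\eta\quad(j\ne l),\qquad\text{for some }0<a\le1-r/2. \tag{9}$$

Assign the number $s_1$ to $m$ of them, $s_2$ and $s_3$ to one each, and $s_0$ to the other $m^2$, where $s_0$ is defined by

$$m^2s_0+ms_1+s_2+s_3=\frac{24a}{1-a}.$$

Give a feature with assigned number $s$ the coefficient $s/a$. By (9), its value is $24+s+O(m\eta)$.

As $m\to\infty$, we have $ms_0\to-s_1$, uniformly in $a$. So $s_0\to0$, and its direction tends to that of $u_0$. For large $m$ and then small $\eta$, both independent of $a$, the fixed diagram is realized. This contradicts $\beta_0$-safety.

Taking $a=1-r$ settles the case. The same argument excludes (9) when $r=1$.

**Case $r=1$.** The sets $F_\nu$ now contain arbitrarily large finite subsets $X$ of arbitrarily small diameter. For given $n$ and $\eta\le1/4$, every sufficiently large $X$ contains one of the following:

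- $n$ points whose pairwise distances agree up to a factor $1+\eta$;
- points $w,\phi_1,\dots,\phi_n$ with $0<\|\phi_j-w\|\le8\eta\|\phi_{j+1}-w\|$ for all $j<n$.

To see this, let $\Delta$ be the diameter of $X$. Ramsey's theorem gives $R=R(n,\eta)$ such that any $R$ points of $X$ at pairwise distance at least $\eta\Delta$ contain the first alternative. If there are no such $R$ points, some ball of radius $\eta\Delta$ contains at least a fraction $1/R$ of $X$. Record a point at distance at least $\Delta/2$ from its center, and repeat inside the ball. After $n$ steps, choose $w$ among the remaining points and list the recorded points in reverse order.

The first alternative gives (9), with $3\eta$ in place of $\eta$, and has already been excluded.

In the second alternative, $\|d(\phi_j)\|/\|\phi_j-w\|$ is close to $1$, so the list is $16\eta$-lacunary. Lemma 2(c), with $\beta_0$, yields $(3,\eta'',0)$-chains for arbitrarily small $\eta''$. On such a chain, put

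$$\theta=24w+\sum_{j=1}^3s_j\phi_j^\sharp .$$

As the diameter and $\eta''$ tend to $0$, the values at $w,\phi_1,\phi_2,\phi_3$ tend to $q_0,q_1,q_2,q_3$, by (7). The coefficient of $\phi_j$ has direction $s_j$. The coefficient of $w$ is

$$24-\sum_{j=1}^3\frac{s_j\langle\phi_j,w\rangle}{\|d(\phi_j)\|^2}.$$

The term $j=1$ dominates, so the direction of this coefficient tends to that of $-s_1=u_0$. The fixed diagram is realized again, a contradiction. This proves the first assertion.

**The infinite case.** If an infinite set of unit vectors has $\beta^\star=1$, apply the first assertion for every $\delta$. All its inner products lie in $\{-1,0,1\}$, so it is a signed aggregation.

Conversely, for a signed aggregation, equation (3) splits into orthogonal lines. On each line the value is $\pm\sum_j(\pm\xi_jy_j)/(i+\sum_j\xi_j)$, where the sums run over the listed features on that line. Its modulus is at most $1$. So $\Lambda=1$, and Theorem 2(I) gives $\beta^\star=1$. ∎
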